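\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\SW}{\widehat{\mathrm{SW}}}

\title{Finitely many random projections of rank $k$ determine no measure of dimension above $2k$. Mode collapse for the empirical Sliced Wasserstein distance.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete measure on $\R^d$ is almost surely determined by $d+1$ random one-dimensional projections. We prove that a probability measure $\mu$ of Hausdorff dimension greater than $2$ is almost surely determined by no finite number of them. For independent, uniformly distributed projections of rank $k$, the same holds above dimension $2k$. No regularity is assumed and $d$ is arbitrary. If $\mu$ charges no set of dimension at most $2k$, its projections are also those of a measure of dimension exactly $k$ carried by its support. This holds simultaneously for all measures that are absolutely continuous with respect to $\mu$, and in that form the threshold $2k$ is optimal. If $\dim\mu>s>2k$, then with high probability $r$ projections leave an exact solution at Wasserstein distance at least of order $r^{-4/s}$ from $\mu$. These results exhibit collapsed global minimizers of the empirical Sliced Wasserstein distance.
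\end{abstract}

\section{Introduction}

Let $\mu$ be a probability measure on $\R^d$, and let $P_1,\dots,P_r:\R^d\to\R^k$ be random linear maps. We study the set
\begin{equation}\tag{RP}\label{RP}
\Sol(\mu)=\{\nu\in\mathcal P(\R^d)\ |\ P_i\#\nu=P_i\#\mu\ \text{ for } 1\le i\le r\}.
\end{equation}
Tanguy, Flamary and Delon \cite{TFD} proved that if $\mu$ is finitely supported and $rk>d$, then $\Sol(\mu)=\{\mu\}$ almost surely, however many atoms $\mu$ has. A finite dataset is therefore the only global minimizer of the empirical Sliced Wasserstein loss with $d+1$ directions. Their paper closes by raising the role of the intrinsic dimension of the data. Does a sufficiently large finite number of projections also identify the distribution from which the data are drawn, when this distribution is singular and its dimension is much smaller than $d$?

All one-dimensional projections together determine a measure \cite{CW}. Finitely many suffice for finite sets \cite{Heppes}, and their number is studied in \cite{Dym,LS}. They also suffice within structured classes, such as measures on a given quadric or on certain plane curves \cite{GJ,JK}, finite Gaussian mixtures \cite{FMR} and low-rank measures \cite{Van}. The classical negative results concern Lebesgue densities. A density can be modified around the vertices of a small parallelotope without changing its projections \cite{Lorentz}, and a density bounded by $1$ has the same projections as an indicator function \cite{GKRS}. This mechanism is not available for a singular measure, whose support need not contain any such configuration. Discretization does not help either, since by \cite{TFD} each fixed discrete approximation of $\mu$ \emph{is} determined.

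Two other results are close to ours. Lindenstrauss \cite{Lin} showed that a coupling of two Lebesgue marginals which has a density is never an extreme coupling. Vitushkin and Henkin \cite{VH} showed that sums of functions of finitely many $C^1$ coordinates form a nowhere dense set of continuous functions on a planar domain. The two questions are linked by duality \cite{Douglas}.

We show that dimension alone rules out reconstruction. Write $\dim\mu$ for the smallest Hausdorff dimension of a Borel set of full measure, and draw the projections independently and uniformly. If $\dim\mu>2k$, then almost surely $\Sol(\mu)$ is infinite for every $r$ (Corollary~\ref{cor}). If $\mu$ charges no set of dimension at most $2k$, then $\Sol(\mu)$ contains measures of dimension $k$, the smallest possible value, inside the support of $\mu$ (Theorem~\ref{thm:main}). The projections thus fail to determine even the dimension. The same is true of every piece of $\mu$, including pieces chosen after the projections, and Theorem~\ref{thm:critical} shows that this stronger statement can fail in dimension exactly $2k$. Finally, if $\dim\mu>s>2k$, then at least of order $\varepsilon^{-s/4}$ projections are needed to confine $\Sol(\mu)$ to a Wasserstein ball of radius $\varepsilon$ (Theorem~\ref{thm:distance}).

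Matching projections \emph{approximately} with a small support is easy, because a sample does it \cite{Nadjahi,Arora}. The difficulty is to satisfy infinitely many constraints exactly while preserving positivity. Our starting point is that above dimension $2k$ the projections have joint densities \emph{two at a time}, although they have no joint density all together when $rk>d$. This makes the constraints nearly orthogonal, apart from finitely many.

Two questions are left open. We do not decide in general whether a single measure with $k<\dim\mu\le 2k$ can be determined, and we do not claim that the exponent $s/4$ is optimal.

\section{Non-Uniqueness in the Reconstruction Problem}

We work under the following assumption.

\begin{assumption}
The maps $P_1,P_2,\dots$ are independent $k\times d$ matrices with independent standard Gaussian entries.
\end{assumption}

The set $\Sol(\mu)$ depends only on the kernels, so rows drawn uniformly on the sphere give the same problem. The almost-sure statements also hold for independent rows having densities on $\R^d$ or on the sphere. Adding projections can only shrink $\Sol(\mu)$, and we always take $r\ge2$.

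For a finite measure $\sigma$, its energy is $I_m(\sigma)=\iint|x-y|^{-m}\,d\sigma(x)\,d\sigma(y)$. The norm $\|\cdot\|_2$ of a measure is the $L^2$ norm of its Lebesgue density, and is infinite if there is no density. We call $\sigma$ \emph{$s$-Frostman} if it has compact support and $\sigma(B(x,t))\le At^s$ for some $A$ and all $x,t$. In that case $I_m(\sigma)<\infty$ for $m<s$.

We use the following standard consequence of the description of dimension by local dimensions \cite[Chapter 10]{Falconer}.
\begin{itemize}
\item[(F)] If $\mu$ charges no set of dimension at most $s$, then every Borel set of positive measure has a subset of positive measure on which the restriction of $\mu$ is $s'$-Frostman for some $s'>s$.
\end{itemize}
If we only know that $\dim\mu>s$, we can remove a set of maximal measure among those of dimension at most $s$. What remains is a nonzero measure to which (F) applies.

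\subsection{Densities of the Projections}

Call $\mu$ \emph{thick} if one of the following conditions holds:
\begin{itemize}
\item $\mu$ charges no set of Hausdorff dimension at most $2k$;
\item $\mu$ is absolutely continuous with respect to $\mathcal H^{2k}$ restricted to a countable union of $C^1$ submanifolds of dimension $2k$.
\end{itemize}
The first lemma is the Gaussian form of Kaufman's proof of the projection theorem \cite{Kaufman,Mattila}.

\begin{lemma}[Energy identity]\label{lem:energy}
If $G$ is a standard Gaussian $m\times d$ matrix, then
\[\E\|G\#\sigma\|_2^2=(2\pi)^{-m/2}I_m(\sigma).\]
If $\mu$ is thick, then almost surely $(P_i,P_j)\#\mu$ has a density on $\R^{2k}$ for all $i\ne j$.
\end{lemma}

\begin{proof}
By the theorems of Plancherel and Tonelli,
\[\E\|G\#\sigma\|_2^2=(2\pi)^{-m}\iint\int_{\R^m}e^{-|\xi|^2|x-y|^2/2}\,d\xi\,d\sigma(x)\,d\sigma(y),\]
which is the identity. A thick measure of the first kind is, by (F), a countable sum of measures of finite $2k$-energy, and we apply the identity to each of them. For the second kind, Fubini's theorem shows that almost surely $(P_i,P_j)$ is injective on the tangent space at $\mu$-almost every point. Near such a point it is a diffeomorphism from the submanifold onto an open subset of $\R^{2k}$.
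\end{proof}

Upper bounds on these densities can be obtained by discarding a set of small measure. The next lemma, a continuous version of deleting the vertices of low degree from a graph, gives lower bounds.

\begin{lemma}[Removing light fibers]\label{lem:core}
Suppose that each $P_i\#\sigma$ has a density and is concentrated on a set of volume $V_i$, with $\sum_{i\le r}V_i\le V$. For every $a>0$ there is a Borel set $A$ with $\sigma(A^c)\le aV$ such that the density of each $P_i\#(\sigma|_A)$ takes its values in $\{0\}\cup[a,\infty)$.
\end{lemma}

\begin{proof}
Visit the indices $1,\dots,r$ cyclically. At a visit to $i$, let $w$ be the density of the $i$-th projection of the remaining measure, and delete $P_i^{-1}(L)$, where $L=\{0<w<a\}$. This removes mass at most $a|L|$. All later densities of index $i$ vanish on $L$. The sets $L$ attached to $i$ are therefore essentially disjoint, and the total loss is at most $aV$. For each $i$ the densities decrease to the final one, and after each visit to $i$ they take values in the closed set $\{0\}\cup[a,\infty)$.
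\end{proof}

\subsection{Correcting Approximate Solutions}

In this subsection and the next, the maps $P_i$ are fixed. Let $\sigma$ be a finite measure such that $P_i\#\sigma$ and $(P_i,P_j)\#\sigma$ have densities $w_i$ and $w_{ij}$ satisfying
\begin{equation}\label{eq:B}
w_{ij}(y,y')\le B\,w_i(y)\,w_j(y')\qquad(i\ne j)
\end{equation}
for some $B\ge1$. Let $E_i$ be the conditional expectation given $P_i$ under $\sigma$. The measure $g\sigma$ has the same projections as $\sigma$ exactly when $E_ig=1$ for all $i$. Define
\[H=\bigoplus_{i\le r}L^2(P_i\#\sigma),\qquad S:H\to L^2(\sigma),\qquad Sf=\sum_if_i\circ P_i.\]
Its adjoint is $S^*u=(E_iu)_i$.

The compactness argument below is familiar from additive regression \cite{BF}. Part (b) plays the role of the rounding step of \cite{AWR} for transport plans, with the difference that the correction must be carried by $\sigma$.

\begin{lemma}[Exact correction]\label{lem:correct}
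Under \eqref{eq:B}, there is a subspace $\cW\subset L^2(\sigma)$ with
\[\dim\cW\le4\sum_{i\ne j}\iint\frac{w_{ij}^2}{w_iw_j}\]
which has the following properties.
\begin{enumerate}
\item[(a)] The range of $S$ is closed. The orthogonal projection $\Pi$ onto it maps bounded functions to bounded functions, and
\[\|\Pi u\|^2\le\|\Pi_\cW u\|^2+2\sum_i\|E_iu\|^2,\]
where $\Pi_\cW$ is the orthogonal projection onto $\cW$.
\item[(b)] Suppose that $\sigma$ is a probability measure. Then $\dim\cW\le4r^2B$. Let $h\ge0$ be bounded and satisfy
\begin{equation}\label{eq:approx}
E_ih\le1\ \ (i\le r),\qquad\int(1-h)\,d\sigma\le\eta,\qquad\Big|\int(1-h)F\,d\sigma\Big|\le\eta\|F\|_{L^1(\sigma)}\ \ (F\in\cW).
\end{equation}
Then there is a bounded function $u\ge-8r^3B^2\eta$ with $E_i(h+u)=1$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $S^*S=\mathrm{Id}+K$, where
\[(Kf)_i(y)=\sum_{j\ne i}\int\frac{w_{ij}(y,y')}{w_i(y)w_j(y')}\,f_j(y')\,w_j(y')\,dy'.\]
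By \eqref{eq:B},
\begin{equation}\label{eq:K}
\|(Kf)_i\|_\infty\le B\sum_j\|f_j\|_{L^1(P_j\#\sigma)}.
\end{equation}
The operator $K$ is self-adjoint. Its squared Hilbert--Schmidt norm is $\sum_{i\ne j}\iint w_{ij}^2/(w_iw_j)$, which is at most $r^2B\,\sigma(\R^d)$. Let $\cN$ be the span of the eigenvectors of $K$ with eigenvalue less than $-1/2$, and put $\cW=S\cN$. Both bounds on $\dim\cW$ follow. The space $\cN^\perp$ is invariant under $K$, and on it $\mathrm{Id}+K\ge1/2$.

\medskip
--- \textit{Proof of (a).} The spaces $S\cN$ and $S\cN^\perp$ are orthogonal, and $\|Sf\|^2\ge\|f\|^2/2$ on $\cN^\perp$. Hence the range of $S$ is closed. For $f\in\cN^\perp$ we have $|\langle u,Sf\rangle|\le\sqrt2\,\|S^*u\|\,\|Sf\|$, which gives the inequality. If $\Pi u=Sf$, then $f=S^*u-Kf$. By \eqref{eq:K}, $f$ is bounded whenever $u$ is.

\medskip
--- \textit{Proof of (b).} By the Hahn--Banach theorem there is a function $g$ with $|g|\le\eta$ such that $1-h-g$ is orthogonal to $\cW$. Then $e=S^*(1-h-g)$ belongs to $\cN^\perp$. Its components are bounded and satisfy $e_i\ge-\eta$ and $\|e_i\|_{L^1}\le2\eta$. Inverting on $\cN^\perp$, set
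\[f=(\mathrm{Id}+K)^{-1}e=e-Ke+K(\mathrm{Id}+K)^{-1}Ke.\]
By \eqref{eq:K}, the components of $Ke$ are bounded by $2rB\eta$. Thus $\|(\mathrm{Id}+K)^{-1}Ke\|_H\le4r^{3/2}B\eta$. Using \eqref{eq:K} again, the components of the last term are bounded by $4r^2B^2\eta$. So $f$ is bounded and $f_i\ge-7r^2B^2\eta$. The function $u=g+Sf$ has the required lower bound, and
\[S^*(h+u)=S^*(h+g)+e=S^*1.\qedhere\]
\end{proof}

We have no lower bound on the nonzero eigenvalues of $S^*S$ in $\cN$. The third condition in \eqref{eq:approx} makes such a bound unnecessary.

\subsection{Concentrating a Solution on Few Cells}

Given a partition, we now build an exact solution that puts nearly all of its mass on a cheap family of cells. We sample cells at random, remove the fibers that receive too much mass, and apply Lemma~\ref{lem:correct}. The sampling probabilities take $\cW$ into account through a change of density, as in Schechtman's sampling of subspaces of $L^1$ \cite{Sch}.

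\begin{proposition}[Concentration with exact projections]\label{prop}
There is an absolute constant $C_0$ with the following property. Let $T,V\ge1$ and $0<\tau\le1/2$. Let $\sigma$ be a measure of mass at most $1$ such that
\[\sum_{i\ne j}\|(P_i,P_j)\#\sigma\|_2^2\le T,\]
and whose $r$ projections are concentrated on sets of total volume at most $V$. Let $\Q$ be a countable Borel partition of a set of full $\sigma$-measure. Choose numbers $m_Q>0$ with $\sum_Qm_Q\le1$ and costs $c_Q\ge0$, and put
\[b_Q=\frac1{m_Q}\sum_{i\le r}\|P_i\#(\sigma|_Q)\|_2^2.\]
Then there are a finite family $\Q'\subset\Q$ and a positive measure $\nu$, with bounded density with respect to $\sigma$ and with the same projections as $\sigma$, such that
\[\nu\Big(\R^d\setminus\bigcup\Q'\Big)\le6\tau,\qquad\sum_{Q\in\Q'}c_Q\le\Big(\frac{rTV}\tau\Big)^{C_0}\Big(\sum_{Q\in\Q}c_Qb_Q+\sup_{Q\in\Q}c_Q\Big).\]
\end{proposition}

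\begin{proof}
--- \textit{Step 1: reduction to \eqref{eq:B}.} We discard four sets, each of mass at most $\tau$.
\begin{itemize}
\item All cells but finitely many.
\item The points $x$ such that, for some $i\ne j$, the density of $(P_i,P_j)\#\sigma$ at $(P_ix,P_jx)$ exceeds $T/\tau$. Markov's inequality bounds their mass by $\tau$.
\item In each cell $Q$, the points $x$ such that, for some $i$, the density of $P_i\#(\sigma|_Q)$ at $P_ix$ exceeds $b_Q/\tau$. Their mass is at most $\tau m_Q$.
\item The set that Lemma~\ref{lem:core} removes from what remains, for $a=\tau/V$.
\end{itemize}
On the discarded sets we take $\nu=\sigma$. If nothing remains, we are done. Otherwise we normalize the remaining measure and call it $\sigma$ again. It satisfies \eqref{eq:B} with $B=TV^2/\tau^3$, and
\[E_i\one_Q\le\beta_Q:=b_QV/\tau^2\qquad\text{for all }i,Q.\]
It suffices to find a solution for this probability measure with mass at most $2\tau$ outside $\bigcup\Q'$. Cells of zero mass are ignored. Set $\eta=\tau/(8r^3B^2)$.

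\medskip
--- \textit{Step 2: sampling.} Let $F_1,\dots,F_{D-1}$ be an Auerbach basis of $\cW$ for the norm of $L^1(\sigma)$. This means that $\|F_l\|_1=1$ and that the coordinates of any $F\in\cW$ are bounded by $\|F\|_1$. Put $F_0=1$ and $\Phi=\sum_{l=0}^{D-1}|F_l|$. Then $\int\Phi\,d\sigma=D\le5r^2B$. Let
\[L=r(12D/\eta)^3,\qquad t=(r/L)^{1/3},\qquad p_Q=\min\Big\{1,\ L\Big(\beta_Q+\int_Q\Phi\,d\sigma\Big)\Big\}.\]
Draw independent Bernoulli variables $\xi_Q$ with means $p_Q$, and define
\[\Q'=\{Q:\xi_Q=1\},\qquad h_0=\sum_Q\frac{\xi_Q}{p_Q}\one_Q,\qquad h=\frac{h_0}{1+t}\prod_{i\le r}\one_{\{E_ih_0\le1+t\}}.\]
Then $0\le h\le h_0$, $E_ih\le1$, and $\E h_0=1$ pointwise.

Fix $x\in Q$ and condition on $\xi_Q=1$. Consider the sum
\[E_ih_0(x)-1=\sum_R\Big(\frac{\xi_R}{p_R}-1\Big)E_i\one_R(x).\]
The terms with $p_R=1$ vanish, and the others satisfy $E_i\one_R(x)/p_R\le1/L$. So the term $R=Q$ lies in $[0,1/L]$. The remaining terms are independent and centered, with total variance at most $L^{-1}\sum_RE_i\one_R(x)=1/L$. The conditional second moment is therefore at most $2/L$. By Chebyshev's inequality and a union bound over $i$,
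\[\E\,[h_0(x)-h(x)]\le t+\frac{2r}{Lt^2}=3t\qquad\text{for $\sigma$-almost every }x.\]
Next, $\int(1-h_0)F_l\,d\sigma$ is centered, and its variance is at most
\[\sum_{Q:\,p_Q<1}\frac1{p_Q}\Big(\int_Q|F_l|\,d\sigma\Big)^2\le\frac1L.\]
These two estimates give
\[\E\sum_{l=0}^{D-1}\Big|\int(1-h)F_l\,d\sigma\Big|\le D(L^{-1/2}+3t)\le4Dt=\eta/3.\]
We also have $\E\sum_{Q\in\Q'}c_Q\le L\big(\sum_Qc_Q\beta_Q+D\sup_Qc_Q\big)$. By Markov's inequality, there is a realization in which both random sums are at most three times these bounds. For this realization $h$ satisfies \eqref{eq:approx}. The cost of $\Q'$ is as announced, because $L$, $D$ and $V/\tau^2$ are bounded by a fixed power of $rTV/\tau\ge4$.

\medskip
--- \textit{Step 3: correction.} Lemma~\ref{lem:correct}(b) gives a bounded function $u\ge-\tau$ with $E_i(h+u)=1$. The measure
\[\nu=\frac{h+u+\tau}{1+\tau}\,\sigma\]
has the same projections as $\sigma$ and dominates $h\sigma/(1+\tau)$. It is thus a probability measure that gives mass at least $(1-\eta)/(1+\tau)\ge1-2\tau$ to $\bigcup\Q'$.
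\end{proof}

\subsection{Solutions of Dimension $k$}

The factor $(rTV/\tau)^{C_0}$ does not depend on the partition. For well-chosen cells of diameter $\ell$, the sum $\sum_Qb_Q$ is of order $\ell^{-k}$, whatever the dimension of the measure. This is the idea behind our main result.

Let $\Sol_0(\mu)$ be the weak closure of the set of solutions of \eqref{RP} that have a bounded density with respect to $\mu$. It is a closed subset of $\mathcal P(\R^d)$, and hence a Baire space. Its elements are solutions of \eqref{RP} carried by $\operatorname{supp}\mu$.

\begin{theorem}[Almost-sure collapse of the dimension]\label{thm:main}
Let $\mu$ be a thick probability measure. Almost surely, the following holds for every $r\ge2$ and every probability measure $\mu'\ll\mu$. The measures $\nu$ with $\dim\nu=k$ form a residual subset of $\Sol_0(\mu')$, and no element of $\Sol(\mu')$ charges a set of dimension less than $k$.

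In particular, $\mu'$ has the same $r$ projections as a measure that is singular to it and carried by its support.
\end{theorem}

\begin{proof}
--- \textit{Step 1: partitions adapted to $\mu$.} For each $m\ge1$ we construct a countable partition $\Q_m$ of a set of full measure, and numbers $\ell_Q$, such that
\begin{equation}\label{eq:cells}
\mu(Q)>0,\qquad\operatorname{diam}Q\le\ell_Q\le2^{-m},\qquad I_k(\mu|_Q)\le C\mu(Q)^2\ell_Q^{-k},
\end{equation}
with $C=C(d,k)$. By exhaustion, it suffices to find one such cell inside any Borel set of positive measure.

Such a set has a subset $Z$ of positive measure on which $\mu$ is $2k$-Frostman. For the first kind of thick measure this is (F). For the second kind, take a compact subset of one submanifold on which the density is bounded. Among dyadic cubes $R$ of diameter at most $2^{-m}$, the ratio $\mu(Z\cap R)/(\operatorname{diam}R)^{3k/2}$ tends uniformly to zero with the diameter. It therefore attains a positive maximum at some cube $R$. Put $Q=Z\cap R$ and $\ell_Q=\operatorname{diam}R$. By maximality,
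\[\mu(Q\cap B(x,t))\le C\mu(Q)(t/\ell_Q)^{3k/2}\qquad\text{for all }x\text{ and }t\le\ell_Q.\]
Integration in $t$ gives \eqref{eq:cells}.

\medskip
--- \textit{Step 2: the event of probability one.} Put $b_Q=\mu(Q)^{-1}\sum_{i\le r}\|P_i\#(\mu|_Q)\|_2^2$. Lemma~\ref{lem:energy} and \eqref{eq:cells} give $\E\sum_{Q\in\Q_m}\ell_Q^kb_Q\le Cr$. By Fatou's lemma, the lower limit of this sum as $m\to\infty$ is almost surely finite. Hence, almost surely, for all $r$ and all $\alpha>0$,
\begin{equation}\label{eq:cost}
\liminf_{m\to\infty}\Big(\sum_{Q\in\Q_m}\ell_Q^{k+\alpha}b_Q+\sup_{Q\in\Q_m}\ell_Q^{k+\alpha}\Big)=0.
\end{equation}
Fix projections for which \eqref{eq:cost} holds and all $(P_i,P_j)\#\mu$ have densities. This event does not involve $\mu'$. Now fix $r$ and $\mu'$.

\medskip
--- \textit{Step 3: dense open sets.} Let $U_n$ be the set of $\nu\in\Sol_0(\mu')$ that give mass greater than $1-2^{-n}$ to some finite union of open balls $B_l$ with
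\[\sum_l(\operatorname{diam}B_l)^{k+1/n}<1/n.\]
It is open by the portmanteau theorem. To prove that it is dense, take a solution $\nu$ with bounded density with respect to $\mu'$, and let $\delta>0$.

Since $\nu\ll\mu$, we can find $M<\infty$ and disjoint Borel sets $Z_1,\dots,Z_J$ of diameter at most $\delta$ with two properties. They cover all but $2^{-n-2}$ of the mass of $\nu$. On them, $d\nu/d\mu$ and the densities of the measures $(P_i,P_j)\#\mu$ at $(P_ix,P_jx)$, for $i\ne j\le r$, are at most $M$.

Each $\nu|_{Z_q}$ then satisfies the hypotheses of Proposition~\ref{prop} for some finite $T$ and $V$. Apply that proposition with
\[\Q=\Q_m,\qquad m_Q=\mu(Q),\qquad c_Q=\ell_Q^{k+1/n},\qquad\tau=2^{-n-2}/(6J).\]
As $\nu|_{Z_q}\le M\mu$, the numbers called $b_Q$ there are at most $M^2$ times those of Step 2. The parameters $T,V,\tau$ do not depend on $m$. By \eqref{eq:cost}, a suitable choice of $m$ makes the total cost of the selected cells as small as we wish. Each selected cell lies in an open ball of diameter $3\ell_Q$.

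Replacing every $\nu|_{Z_q}$ by the measure given by Proposition~\ref{prop}, we obtain an element of $U_n$. Mass has moved only within the sets $Z_q$, so this element is within Prokhorov distance $\delta$ of $\nu$. Thus $U_n$ is dense.

\medskip
--- \textit{Step 4: conclusion.} Let $\nu\in\bigcap_nU_n$, and let $O_n$ be the corresponding unions of balls. By the Borel--Cantelli lemma, $\nu$ is concentrated on $\bigcup_N\bigcap_{n\ge N}O_n$. This set is $\mathcal H^{k+\alpha}$-null for every $\alpha>0$, so $\dim\nu\le k$.

Conversely, the first projection of any element of $\Sol(\mu')$ has a density on $\R^k$. Since $P_1$ maps sets of dimension less than $k$ to Lebesgue-null sets, no solution charges such a set. The last assertion holds because a thick measure charges no set of dimension $k$.
\end{proof}

The second part of the next corollary extends the result of \cite{GKRS} on indicator functions to singular measures, by the usual extreme-point argument.

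\begin{corollary}[Almost-sure non-uniqueness]\label{cor}
If $\dim\mu>2k$, then almost surely, for every $r$, the set $\Sol(\mu)$ contains infinitely many measures with bounded density with respect to $\mu$.

If $\mu$ is thick, then almost surely, for every $r$ and every $t\in(0,1)$, there is a Borel set $A$ with $\mu(A)=t$ and $t^{-1}\mu|_A\in\Sol(\mu)$.
\end{corollary}

\begin{proof}
Suppose first that $\mu$ is thick, and let $\mu(Z)>0$. Theorem~\ref{thm:main} shows that $\Sol_0(\mu|_Z/\mu(Z))$ is not a singleton. Hence there is a nonzero $u\in L^\infty(\mu)$, vanishing outside $Z$, with $P_i\#(u\mu)=0$ for all $i\le r$. The measures $(1+\lambda u)\mu$ are solutions for all small $\lambda$. Any measure of dimension greater than $2k$ has a nonzero thick restriction, so the first assertion follows.

For the second, let $g$ be an extreme point of the nonempty, convex, weak-$*$ compact set
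\[\{g\in L^\infty(\mu)\ |\ 0\le g\le1,\ \ P_i\#(g\mu)=t\,P_i\#\mu\text{ for }i\le r\}.\]
If $\{\delta\le g\le1-\delta\}$ had positive measure for some $\delta>0$, a function $u$ as above would contradict extremality. So $g$ is an indicator function.
\end{proof}

\subsection{Distance Between Solutions}

The set $\Sol(\mu)$ shrinks as $r$ grows. We now show that it shrinks slowly when the dimension is large.

\begin{theorem}[Lower bound on the reconstruction error]\label{thm:distance}
Let $\dim\mu>s>2k$ and $\tau\in(0,1)$. There is $c=c(\mu,s,k,\tau)>0$ such that, for every $r$, with probability at least $1-\tau$, some $\nu\in\Sol(\mu)$ satisfies
\[\nu\le2\mu\qquad\text{and}\qquad\W_1(\nu,\mu)\ge c\,r^{-4/s}.\]
\end{theorem}

We first find, on every large set, a perturbation that the projections do not see but a grid of mesh $\varepsilon$ does. Its supremum norm is not controlled. A maximization then produces a perturbation bounded by $1$. This second step is a variational form of the partial coloring method of discrepancy theory, see for instance \cite{LM}.

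\begin{proof}
Constants may depend on $\mu,s,k,\tau$, but not on $r$ or $\varepsilon$. By (F), $\mu$ has a nonzero $s$-Frostman restriction. For $\varepsilon\in(0,1)$, some translate of the family of cubes $\varepsilon(n+[0,1/2]^d)$, $n\in\mathbb Z^d$, carries at least a fraction $2^{-d}$ of this restriction. Restrict further to these cubes and normalize. We get a probability measure $\sigma$ with
\[c_0\sigma\le\mu,\qquad\sigma(B(x,t))\le Ct^s,\]
supported in a fixed ball and in a finite family $\Q$ of cubes at mutual distance at least $\varepsilon/2$.

We have $I_{2k}(\sigma)\le C$ and $\sum_QI_k(\sigma|_Q)\le C\varepsilon^{s-k}$. Let $V$ be the total volume of the $r$ projections of the fixed ball. By Lemma~\ref{lem:energy} and Markov's inequality, with probability at least $1-\tau$,
\begin{equation}\label{eq:event}
V\le Cr,\qquad\sum_{i\ne j}\|(P_i,P_j)\#\sigma\|_2^2\le Cr^2,\qquad\sum_{i,Q}\|P_i\#(\sigma|_Q)\|_2^2\le Cr\varepsilon^{s-k}.
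\end{equation}
Take $\varepsilon=c_1r^{-4/s}$, with $c_1$ small, and assume \eqref{eq:event}. Let $E_\Q$ be the conditional expectation given $\Q$ in $L^2(\sigma)$, and put
\[\Psi(g)=\|E_\Q g\|^2-\tfrac14\|g\|^2.\]

--- \textit{Step 1: if $\sigma(A)\ge3/4$, there is a bounded $u$, vanishing outside $A$, with $\Psi(u)>0$ and $P_i\#(u\sigma)=0$ for all $i$.}

Remove from $A$ a set of mass at most $1/8$ to make the pair densities bounded. Then apply Lemma~\ref{lem:core} with $a=1/(8V)$. We obtain $A'\subset A$ with $\sigma(A')\ge1/2$ such that $\sigma|_{A'}$ satisfies \eqref{eq:B} for some finite $B$. Apply Lemma~\ref{lem:correct} to $\sigma|_{A'}$. Restriction only decreases densities, and the nonzero marginal densities are at least $a$. So \eqref{eq:event} gives
\[\dim\cW\le Cr^4,\qquad\sum_{i,Q}\|E_i\one_Q\|^2\le Cr^2\varepsilon^{s-k}.\]
Let $\varphi=\sum_Q\pm\one_Q$, with independent uniform signs. By Lemma~\ref{lem:correct}(a) and Bessel's inequality,
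\[\E\|\Pi\varphi\|^2=\sum_Q\|\Pi\one_Q\|^2\le\dim\cW\cdot\max_Q\sigma(Q)+2\sum_{i,Q}\|E_i\one_Q\|^2\le C(r^4\varepsilon^s+r^2\varepsilon^{s-k}).\]
Since $s-k>s/2$, this is less than $1/4$ when $c_1$ is small. Fix signs with $\|\Pi\varphi\|^2<1/4$. Put $u=\varphi-\Pi\varphi$ on $A'$ and $u=0$ elsewhere. Then $u$ is bounded, and all $P_i\#(u\sigma)$ vanish. In $L^2(\sigma)$ we have $\|\varphi\|=1$ and
\[\|E_\Q u\|\ge\langle u,\varphi\rangle=\|u\|^2=\sigma(A')-\|\Pi\varphi\|^2>1/4.\]
Therefore $\Psi(u)\ge\|u\|^4-\|u\|^2/4>0$.

\medskip
--- \textit{Step 2: a bounded perturbation.} The set of functions $g$ with $|g|\le1$ and $P_i\#(g\sigma)=0$ for all $i$ is weakly compact in $L^2(\sigma)$. Since $E_\Q$ has finite rank, $\Psi$ is weakly upper semicontinuous. Let $g$ be a maximizer.

If $\{|g|\le1/2\}$ had mass at least $3/4$, Step 1 would give $u$ such that $g\pm\lambda u$ are admissible for small $\lambda>0$ and
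\[\Psi(g+\lambda u)+\Psi(g-\lambda u)-2\Psi(g)=2\lambda^2\Psi(u)>0.\]
This is impossible, so $\|g\|^2\ge1/16$. As $\Psi(g)\ge\Psi(0)=0$, we get
\[\int|E_\Q g|\,d\sigma\ge\|E_\Q g\|^2\ge1/64.\]
The measure $\nu=\mu+c_0g\sigma$ belongs to $\Sol(\mu)$ and is at most $2\mu$. The sign of $E_\Q g$ on the cubes extends to a bounded $(4/\varepsilon)$-Lipschitz function on $\R^d$. Testing against it gives $\W_1(\nu,\mu)\ge c_0\varepsilon/256$.
\end{proof}

\subsection{The Critical Dimension $2k$}

Each projection loses information as soon as the dimension exceeds $k$, so one might expect Theorem~\ref{thm:main} to hold from that dimension on. It can fail even in dimension $2k$, with only two projections.

\begin{theorem}[Optimality of the threshold in Theorem~\ref{thm:main}]\label{thm:critical}
Let $d\ge2k$. There is a probability measure $\mu$ on $\R^d$ with $\dim\mu=2k$, which is $s$-Frostman for every $s<2k$ and has the following property. Almost surely, for every $\tau>0$, there is a compact set $Z$ with $\mu(Z)\ge1-\tau$ such that any two probability measures on $Z$ with the same images under $P_1$ and $P_2$ are equal.
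\end{theorem}

\begin{proof}
We work in $\R^{2k}\subset\R^d$. Put $n_m=4^m$. List the dyadic subcubes of $[0,1)^{2k}$ as $R_1,R_2,\dots$, so that each appears infinitely often and $R_m$ has generation at most $n_m$.

Let $\mu$ be the law of a point $x$ whose binary digits are independent and uniform, with the following exceptions in the first coordinate. For each $m$, the digits of $x_1$ in positions $n_m+1,\dots,n_m+2m+1$ are
\[\underbrace{0,\dots,0}_m,\ \one_{R_m}(x),\ \underbrace{0,\dots,0}_m.\]
The middle digit depends only on earlier digits, so this defines $\mu$. Only $O(\log^2n)$ of the first $n$ digits are prescribed. A cube of generation $n$ therefore has mass at most $2^{-2kn+O(\log^2n)}$, which proves the assertions on dimension.

Write $\{\cdot\}$ for the fractional part, and put $\delta_m(x)=\{2^{n_m}x_1\}$. For $\mu$-almost every $x$,
\[\delta_m(x)\le2^{-m},\qquad|2^{m+1}\delta_m(x)-\one_{R_m}(x)|\le2^{-m}.\]
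Almost surely $(P_1,P_2)$ is invertible on $\R^{2k}$. There are then vectors $a_m,a'_m$ with $2^{n_m}x_1=a_m\cdot P_1x-a'_m\cdot P_2x$. For any $t\in[0,1)$,
\[\delta_m(x)=\{t+a_m\cdot P_1x\}-\{t+a'_m\cdot P_2x\}\qquad\text{unless}\qquad\{t+a'_m\cdot P_2x\}\ge1-2^{-m}.\]
By averaging, some $t$ makes the exceptional set have $\mu$-measure at most $2^{-m}$. Outside that set, $\one_{R_m}$ is within $2^{-m}$ of a sum $f_1\circ P_1+f_2\circ P_2$ with $f_1,f_2$ bounded and Borel.

Choose $m_0$ large, and a compact set $Z\subset[0,1)^{2k}$ with $\mu(Z)\ge1-\tau$ on which these approximations hold for all $m\ge m_0$. On $Z$, the indicator of every dyadic cube is a uniform limit of such sums. Two measures on $Z$ with the same two projections thus agree on all dyadic cubes, and so they are equal.
\end{proof}

For $\mu'=\mu|_Z/\mu(Z)$ we get $\Sol_0(\mu')=\{\mu'\}$. In dimension exactly $2k$ both behaviors thus occur, since Theorem~\ref{thm:main} does apply to densities on submanifolds. Note that $Z$ depends on the projections and that the competitors are carried by $Z$. Theorem~\ref{thm:critical} does not assert that $\Sol(\mu)=\{\mu\}$.

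\section{Consequences for the Empirical Sliced Wasserstein Distance}

Take $k=1$, and let $\theta_1,\theta_2,\dots$ be independent and uniform on the unit sphere. With $P_\theta x=\theta\cdot x$, the empirical Sliced Wasserstein distance on $\mathcal P_2(\R^d)$ is given by
\[\SW_r^2(\nu,\mu)=\frac1r\sum_{i=1}^r\W_2^2(P_{\theta_i}\#\nu,P_{\theta_i}\#\mu).\]
The global minimizers of $\SW_r(\cdot,\mu)$ are the elements of $\Sol(\mu)\cap\mathcal P_2(\R^d)$. For discrete $\mu$ and $r>d$ there is almost surely only one \cite{TFD}. The next theorem describes the situation above dimension $2$.

\begin{theorem}[Collapsed global minimizers]\label{thm:SW}
Let $\mu\in\mathcal P_2(\R^d)$, $r\ge2$ and $0<\tau\le1/2$.
\begin{enumerate}
\item[(i)] If $\dim\mu>s>2$, then $\SW_r(\cdot,\mu)$ almost surely vanishes at infinitely many measures. With probability at least $1-\tau$, one of them satisfies $\W_2(\nu,\mu)\ge c\,r^{-4/s}$, where $c=c(\mu,s,\tau)>0$.
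\item[(ii)] If $\mu$ charges no set of dimension at most $2$, or has a density on a $C^1$ surface, then $\SW_r(\cdot,\mu)$ almost surely vanishes at a measure of dimension $1$ carried by $\operatorname{supp}\mu$.
\item[(iii)] Suppose that $\int|x|^2d\mu\le1$. Let $\Q$ be a countable Borel partition into classes of positive mass, with conditional laws $\mu_Q=\mu|_Q/\mu(Q)$. Suppose that
\[\sum_Q\mu(Q)\,I_2(\mu_Q)\le I\]
for some finite $I\ge1$. With probability at least $1-\tau$, $\SW_r(\cdot,\mu)$ vanishes at a measure that puts mass at least $1-\tau$ on at most $(rI/\tau)^C$ classes. The constant $C$ is absolute.
\end{enumerate}
\end{theorem}

\begin{proof}
Item (i) follows from Corollary~\ref{cor} and Theorem~\ref{thm:distance}. For (ii), apply Theorem~\ref{thm:main} with $\max(r,d)$ directions. They almost surely span $\R^d$, so every solution has a finite second moment.

For (iii) we may use Gaussian rows. Take $m_Q=\mu(Q)$ in the definition of $b_Q$. Lemma~\ref{lem:energy}, the convexity of $\|\cdot\|_2^2$ and the Cauchy--Schwarz inequality give
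\[\E\sum_{i\ne j}\|(P_i,P_j)\#\mu\|_2^2\le r^2I,\qquad\E\sum_Qb_Q\le r\sqrt I,\qquad\E\int\sum_i|P_ix|^2\,d\mu\le r.\]
With probability at least $1-\tau$, none of the three quantities exceeds its bound by a factor greater than $3/\tau$. For $R=\sqrt{6r}/\tau$, the set $\{\max_i|P_ix|>R\}$ then has mass at most $\tau/2$. Leave $\mu$ unchanged there. To the rest, apply Proposition~\ref{prop} with $T=3r^2I/\tau$, $V=2rR$, $c_Q=1$, and $\tau/12$ in place of $\tau$.
\end{proof}

The bound in (iii) depends neither on $d$ nor on the number of classes. For example, if each $\mu_Q$ is uniform on a three-dimensional cube of side $\delta\le1$, one can take $I$ of order $\delta^{-2}$. However many cubes there are, some measure with loss exactly zero puts almost all of its mass on a number of them that is polynomial in $r/\delta$.

\section{Conclusion: Discussion on Intrinsic Dimension}

For a finite dataset, the number of random slices needed for identification is governed by the ambient dimension \cite{TFD}. For an underlying distribution of dimension greater than $2$, no finite number is enough. Moreover, the number needed for zero loss to guarantee accuracy $\varepsilon$ grows at least like a power of $1/\varepsilon$ whose exponent is proportional to the intrinsic dimension. The collapsed measures of Theorem~\ref{thm:SW} are global minimizers of the population loss, so neither more data nor better optimization can exclude them.

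These statements concern a fixed finite family of directions and unrestricted competitors. They do not say that a particular generator can represent the collapsed measures, or that an algorithm drawing new directions at each step converges to one of them.

The main remaining question is whether a fixed measure with $k<\dim\mu\le2k$ is always almost surely undetermined. By Theorem~\ref{thm:critical}, a proof would have to move mass outside the support, or use a property of $\mu$ that its restrictions do not all inherit.

\end{document}
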